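\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{A Short Proof of Ultimate Boundedness for Switched FES-Cycling
under Dwell-Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a cycle is driven by functional electrical stimulation (FES) of the
quadriceps alone, the crank must coast through its dead points. Bellman,
Cheng, Downey, and Dixon designed a switched sliding-mode controller for
this system and concluded, under conditions on the gains and the cadence,
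that the tracking error is ultimately bounded. In this paper, a shorter
proof is given that uses neither their solution of a Riccati inequality
nor their fixed-point argument. The model and the gain conditions are
unchanged. The cadence conditions are needed only to bound the controlled
dwell times from below and the uncontrolled dwell times from above. Along
any solution with these two bounds, the error remains in an explicit ball
from the first controlled interval onward. The original formula for the
radius is recovered separately, provided its defining equation has
positive roots and the error is below the larger root at some on-time.
\end{abstract}

\section{Introduction}

Cycling induced by functional electrical stimulation (FES) gives people
with lower-limb paralysis a way to exercise with their own muscles
\cite{Peng}. Knee extension produces little crank torque near the dead
points, so stimulation is suspended there and the closed loop alternates
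between controlled and uncontrolled motion. Bellman, Cheng, Downey, and
Dixon \cite{BCDD} analyzed this alternation with the tools of switched
systems theory \cite{Liberzon}, \cite{HLT}. Subsequent studies have
addressed cadence control \cite{BCDHD}, motor assistance \cite{BDPD},
\cite{Cousin}, and input delay \cite{Allen}.\footnote{All comparisons in
this paper are with the analysis in \cite{BCDD}. The text of the later
article \cite{BCDHD} was not consulted.}

The main result of \cite{BCDD}, its Theorem 3, states that the tracking
error converges to a ball of constant radius. The argument given there
applies one Lyapunov function in both modes. In the uncontrolled mode this
leads to a Riccati inequality, whose solution is a tangent function with a
finite escape time. A state-dependent reverse dwell-time condition is
imposed to avoid the escape, and decay is then balanced against growth by
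solving a fixed-point equation. The existence of a positive fixed point is
not verified, and convergence to it is argued informally.

In this paper, the Lyapunov function is used only where the controller
acts, and the other estimates are taken directly from the equation of
motion. Two observations suffice. First, the square root of the kinetic
energy of a coasting crank satisfies a \emph{linear} differential
inequality, so no finite escape can occur. Second, the error is below a
fixed level at some instant of \emph{every} sufficiently long controlled
interval, since a larger error would drive the crank out of the controlled
region too soon. Nothing is carried from one cycle to the next, so there
is no recursion to solve. Under the gain conditions of \cite{BCDD}, the
error is thus ultimately bounded along every solution whose controlled
dwell times have a positive lower bound and whose uncontrolled dwell times
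have a finite upper bound. The hypotheses of \cite{BCDD} are shown to
imply these bounds, and under those hypotheses even the second observation
can be omitted.

The model, the controller, and the statements of Theorem~\ref{thm:on} and
Proposition~\ref{prop:cadence} are due to \cite{BCDD}; the proofs are
included so that no result of that paper is assumed. The energy identity
in Theorem~\ref{thm:off} is the standard passivity property of
Euler--Lagrange systems \cite{Ortega}. Proposition~\ref{prop:capture}
touches the graph of the crank angle with a parabola, a classical device
in maximum principles (cf.\ \cite{CIL}). Section~\ref{sec:size}, which is
not needed for ultimate boundedness, uses the dwell-time integral of
\cite{SP}, \cite{DM}.

\section{Model}

\subsection{Cycle and Rider Dynamics}

Following \cite{BCDD}, the crank angle $q\in\mathbb{R}$ obeys
\begin{equation}
M\ddot q+V\dot q=f+\tau,\qquad f\triangleq P-c\dot q-G-\tau_d,
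\label{eq:dyn}
\end{equation}
where $M$ is the inertia, $V\dot q$ is the centripetal and Coriolis
torque, $P$ is the passive joint torque, $c>0$ is a damping coefficient,
$G$ is the gravitational torque, $\tau_d$ is a disturbance, and $\tau$ is
the crank torque due to stimulation. For each leg $s\in\{R,L\}$, the gain
$\Omega^s$ converts stimulation into knee torque, and the ratio $B_k^s(q)$
converts knee torque into crank torque. The following properties from
\cite{BCDD} are used, in which all constants are positive.

\begin{property}\label{p:M}
$c_m\le M\le c_M$, $\;|V|\le c_V|\dot q|$, and $\dot M=2V$.
\end{property}
\begin{property}\label{p:f}
$|G|\le c_G$, $|\tau_d|\le c_d$, and $|P|\le c_{P1}+c_{P2}|\dot q|$.
Hence $|f|\le c_4+c_5|\dot q|$, where
$c_4\triangleq c_G+c_d+c_{P1}$ and $c_5\triangleq c+c_{P2}$.
\end{property}
\begin{property}\label{p:B}
$\Omega^s\ge c_{\Omega1}$ and $B_k^RB_k^L\le0$. Both ratios vanish at the
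dead points, which are spaced $\pi$ apart.
\end{property}

\subsection{Switched System Model}

For a fixed $\varepsilon>0$, leg $s$ receives the control input $v$ on
$\mathcal{Q}^s\triangleq\{q\mid -B_k^s(q)>\varepsilon\}$. The controlled
region $\mathcal{Q}_c$ is the union of these two disjoint sets, and the
uncontrolled region $\mathcal{Q}_u$ is its complement. Thus
\begin{equation}
\tau=\begin{cases}B_k^s\Omega^s v&\text{if }q\in\mathcal{Q}^s,\\
0&\text{if }q\in\mathcal{Q}_u.\end{cases}
\label{eq:tau}
\end{equation}
As in \cite{BCDD}, solutions are considered that start in $\mathcal{Q}_c$
and have an infinite sequence of switching times
$t_0^{on}<t_0^{off}<t_1^{on}<\cdots$, with $q\in\mathcal{Q}_c$ on
$(t_n^{on},t_n^{off})$ and $q\in\mathcal{Q}_u$ on
$[t_n^{off},t_{n+1}^{on}]$. Because $\mathcal{Q}_c$ contains no dead
point,
\begin{equation}
|q(t)-q(t')|\le\pi\qquad\forall t,t'\in[t_n^{on},t_n^{off}].
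\label{eq:arc}
\end{equation}
A solution satisfies the \emph{dwell-time bounds} with constants
$\Ton,\Toff\in\mathbb{R}_{>0}$ if
\begin{equation}
t_n^{off}-t_n^{on}\ge\Ton,\quad t_{n+1}^{on}-t_n^{off}\le\Toff
\quad\forall n.
\label{eq:dwell}
\end{equation}
In \cite{BCDD} these constants are written $\Delta t_{min}^{on}$ and
$\Delta t_{max}^{off}$.

\section{Control Development}

\subsection{Open-Loop Error System}

Let the desired angle $q_d$ be increasing, with $\dot q_d$ and $\ddot q_d$
bounded, and let $\omega\triangleq\sup_t\dot q_d>0$. For a constant
$\alpha>0$, the errors are
\[
e_1\triangleq q_d-q,\quad e_2\triangleq\dot e_1+\alpha e_1,\quad
z\triangleq[\,e_1\;\;e_2\,]^T.
\]
These definitions give
\begin{equation}
|\dot e_1|\le(1+\alpha)\|z\|,\qquad
\|z\|\le(1+\alpha)|e_1|+|\dot e_1|.
\label{eq:norms}
\end{equation}
Substituting (\ref{eq:dyn}) into the derivative of $e_2$ yields
\begin{equation}
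M\dot e_2=\chi-Ve_2-\tau,
\label{eq:ol}
\end{equation}
where
$\chi\triangleq M(\ddot q_d+\alpha\dot e_1)+V(\dot q_d+\alpha e_1)-f$.
By Properties \ref{p:M} and \ref{p:f} and (\ref{eq:norms}), there are
constants $c_1,c_2,c_3>0$ such that
\begin{equation}
|\chi|\le c_1+c_2\|z\|+c_3\|z\|^2.
\label{eq:chi}
\end{equation}

\subsection{Closed-Loop Error System}

The controller and the gain conditions of \cite{BCDD} are
\begin{gather}
v\triangleq-k_1e_2-\left(k_2+k_3\|z\|+k_4\|z\|^2\right)\sgn(e_2),
\label{eq:v}\\
\alpha>\tfrac12,\quad
\kappa\triangleq\varepsilon c_{\Omega1}k_1>\tfrac12,\quad
k_{i+1}\ge\frac{c_i}{\varepsilon c_{\Omega1}}\;\;(i=1,2,3),
\label{eq:gains}
\end{gather}
and both are in force for the rest of the paper. A solution has locally
absolutely continuous $\dot q$ and satisfies (\ref{eq:dyn}),
(\ref{eq:tau}), and (\ref{eq:v}) almost everywhere (a.e.), where
$\sgn(0)$ may take any value in $[-1,1]$. Sliding motion in the sense of
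Filippov is therefore included. Since
$-B_k^s\Omega^s\ge\varepsilon c_{\Omega1}$ on $\mathcal{Q}^s$,
(\ref{eq:chi})--(\ref{eq:gains}) imply
\begin{equation}
\tau e_2\ge\kappa e_2^2+|\chi e_2|\quad\text{a.e. on }
(t_n^{on},t_n^{off}).
\label{eq:push}
\end{equation}
No other property of the controller is used.

\section{Stability Analysis}

Let $V_L\triangleq\frac12e_1^2+\frac12Me_2^2$. Then
$\lambda_1\|z\|^2\le V_L\le\lambda_2\|z\|^2$, where
$\lambda_1\triangleq\frac12\min(1,c_m)$ and
$\lambda_2\triangleq\frac12\max(1,c_M)$. Also define
\[
\mu\triangleq\sqrt{\lambda_2/\lambda_1},\quad
\gamma\triangleq\frac{\min(\alpha,\kappa)-\frac12}{2\lambda_2},\quad
\rho\triangleq e^{-\gamma\Ton}.
\]

\begin{thm}\label{thm:on}
For $t_n^{on}\le t'\le t\le t_n^{off}$,
$V_L(t)\le e^{-2\gamma(t-t')}V_L(t')$, and hence
$\|z(t)\|\le\mu e^{-\gamma(t-t')}\|z(t')\|$.
\end{thm}
\begin{IEEEproof}
The function $V_L$ is absolutely continuous along solutions. By
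(\ref{eq:ol}) and $\dot M=2V$,
\begin{equation}
\dot V_L=-\alpha e_1^2+e_1e_2+(\chi-\tau)e_2\quad\text{a.e.}
\label{eq:Vdot}
\end{equation}
Using (\ref{eq:push}) and $e_1e_2\le\frac12\|z\|^2$ gives
$\dot V_L\le-2\gamma\lambda_2\|z\|^2\le-2\gamma V_L$, and integration
completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:off}
If $t_{n+1}^{on}-t_n^{off}\le\Toff$ and $\|z(t_n^{off})\|\le r$, then
$\|z\|\le\Gamma(r)$ on $[t_n^{off},t_{n+1}^{on}]$, where
\begin{align*}
\Gamma(r)&\triangleq(1+\alpha)\bigl(r+\Toff\,\beta(r)\bigr)+\beta(r),\\
\beta(r)&\triangleq\omega+\Bigl[\sqrt{\tfrac{c_M}{c_m}}
\bigl(\omega+(1+\alpha)r\bigr)+\tfrac{c_4\Toff}{c_m}\Bigr]
e^{c_5\Toff/c_m}.
\end{align*}
\end{thm}
\begin{IEEEproof}
Let $w\triangleq\sqrt M\,\dot q$. Since $\tau=0$ and $\dot M=2V$,
(\ref{eq:dyn}) becomes $\dot w=f/\sqrt M$, so that
\[
|\dot w|\le\frac{c_4}{\sqrt{c_m}}+\frac{c_5}{c_m}|w|.
\]
By (\ref{eq:norms}),
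$|w(t_n^{off})|\le\sqrt{c_M}\,(\omega+(1+\alpha)r)$. Gronwall's inequality
then gives $|\dot e_1|\le\omega+|w|/\sqrt{c_m}\le\beta(r)$. Hence
$|e_1|\le r+\Toff\beta(r)$, and (\ref{eq:norms}) yields the result.
\end{IEEEproof}

\begin{rem}
The bound $\Gamma(r)$ is affine in $r$ and finite for every $\Toff$. The
finite escape time in \cite{BCDD} comes from the quadratic term in
(\ref{eq:chi}) and is not a feature of the coasting crank.
\end{rem}

The following proposition bounds the error in a controlled interval
without reference to its earlier values. Let $h\triangleq\Ton/2$,
$\nu\triangleq2\pi/h$, and
\begin{align*}
E&\triangleq\left(c_M\nu/h+c_V\nu^2+c_4+c_5\nu\right)/\kappa,\\
r_0&\triangleq(1+\alpha)\max\Bigl(\frac{E+\omega+\nu}{\alpha},\;
\omega h+\pi\Bigr)+\omega+\nu.
\end{align*}

\begin{prop}\label{prop:capture}
If $t_n^{off}-t_n^{on}\ge\Ton$, then $\|z(t_n^*)\|\le r_0$ for some
$t_n^*\in(t_n^{on},t_n^{on}+\Ton)$.
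\end{prop}
\begin{IEEEproof}
Let $\bar t\triangleq t_n^{on}+h$, choose $\sigma\in\{-1,1\}$ with
$\sigma e_1(\bar t)\ge0$, and consider
\[
g(t)\triangleq\sigma q(t)-\pi(t-\bar t)^2/h^2,\qquad|t-\bar t|\le h.
\]
By (\ref{eq:arc}), $g(\bar t\pm h)\le g(\bar t)$, so $g$ attains its
maximum at an interior point $t_n^*$. From $\dot g(t_n^*)=0$ it follows
that $|\dot q(t_n^*)|<\nu$, and so $|\dot e_1(t_n^*)|\le\omega+\nu$.

Suppose that $\sigma e_2(t_n^*)>E$. By continuity, $\sigma e_2>E$ and
$|\dot q|<\nu$ on a neighborhood of $t_n^*$. Almost everywhere on that
neighborhood, (\ref{eq:push}) gives $\sigma\tau>\kappa E$, and
(\ref{eq:dyn}) gives
\[
M\sigma\ddot q>\kappa E-c_V\nu^2-c_4-c_5\nu=c_M\nu/h.
\]
Thus $\ddot g=\sigma\ddot q-\nu/h>0$ a.e., and $g$ is strictly convex near
an interior maximum, which is impossible.

Therefore, $\alpha\sigma e_1=\sigma e_2-\sigma\dot e_1\le E+\omega+\nu$ at
$t_n^*$. On the other hand, $\sigma e_1(\bar t)\ge0$ and (\ref{eq:arc})
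give $\sigma e_1(t_n^*)\ge-\omega h-\pi$. The result follows from
(\ref{eq:norms}).
\end{IEEEproof}

In \cite{BCDD}, the dwell-time bounds are obtained from an assumption on
the coasting motion and two conditions on the desired cadence.

\begin{assumption}\label{as:crit}
There is a velocity $\dot q^{crit}>0$ such that
$\dot q(t_n^{off})\ge\dot q^{crit}$ implies
$t_{n+1}^{on}-t_n^{off}\le\Toff$.\footnote{In \cite{BCDD}, $\Toff$ must
also be shorter than the escape time of the Riccati bound. That
requirement is not needed here.}
\end{assumption}

\begin{prop}\label{prop:cadence}
Let $\Delta q_n\triangleq q(t_n^{off})-q(t_n^{on})$. The bounds in
(\ref{eq:dwell}) hold provided Assumption~\ref{as:crit} holds and, for
all $n$,
\begin{align}
\omega&\le\Delta q_n/\Ton-(1+\alpha)\mu\|z(t_n^{on})\|,
\label{eq:C1}\\
\dot q_d(t_n^{off})&\ge\dot q^{crit}+(1+\alpha)\mu\rho\|z(t_n^{on})\|.
\label{eq:C2}
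\end{align}
\end{prop}
\begin{IEEEproof}
By Theorem~\ref{thm:on}, (\ref{eq:norms}), and (\ref{eq:C1}),
$\dot q\le\Delta q_n/\Ton$ on $[t_n^{on},t_n^{off}]$, so covering the
distance $\Delta q_n>0$ takes at least time $\Ton$. Consequently,
$\|z(t_n^{off})\|\le\mu\rho\|z(t_n^{on})\|$. Then (\ref{eq:norms}) and
(\ref{eq:C2}) give $\dot q(t_n^{off})\ge\dot q^{crit}$, and
Assumption~\ref{as:crit} applies.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Under the gain conditions (\ref{eq:gains}), every solution that satisfies
the dwell-time bounds (\ref{eq:dwell}) is ultimately bounded, with
\[
\|z(t)\|\le d\triangleq\mu\,\Gamma(\mu r_0)\qquad
\forall t\ge t_0^{on}+\Ton.
\]
The constant $d$ does not depend on $z(t_0^{on})$. In particular, the
conclusion holds under Assumption~\ref{as:crit}, (\ref{eq:C1}), and
(\ref{eq:C2}), which is Theorem 3 of \cite{BCDD}.
\end{thm}
\begin{IEEEproof}
For each $n$, Proposition~\ref{prop:capture} and Theorem~\ref{thm:on} give
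$\|z\|\le\mu r_0$ on $[t_n^*,t_n^{off}]$. Theorem~\ref{thm:off} gives
$\|z\|\le\Gamma(\mu r_0)$ on $[t_n^{off},t_{n+1}^{on}]$, and
Theorem~\ref{thm:on} gives $\|z\|\le d$ on
$[t_{n+1}^{on},t_{n+1}^{off}]$. All three bounds are at most $d$. Since
$t_n^{on}\ge t_0^{on}+n\Ton\to\infty$, these intervals cover
$[t_0^*,\infty)$. The last claim follows from
Proposition~\ref{prop:cadence}.
\end{IEEEproof}

\begin{rem}\label{rem:short}
Under the hypotheses of \cite{BCDD}, Proposition~\ref{prop:capture} can be
skipped. Indeed, (\ref{eq:C2}) gives
$\|z(t_n^{off})\|\le\mu\rho\|z(t_n^{on})\|\le\omega/(1+\alpha)$, so
Theorems~\ref{thm:off} and~\ref{thm:on} already show that
$\|z(t)\|\le\mu\Gamma(\omega/(1+\alpha))$ for $t\ge t_0^{off}$. The role
of Proposition~\ref{prop:capture} is to show that no hypothesis on the
size of $z$ is needed beyond what (\ref{eq:dwell}) itself implies.
\end{rem}

\section{Size of the Ultimate Bound}\label{sec:size}

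The radius in Theorem~\ref{thm:main} is conservative. The statement of
Theorem 3 in \cite{BCDD} does not specify a radius, but its proof computes
one, and that value is recovered in this section. Let
$y\triangleq\sqrt{V_L}$ and $p(x)\triangleq a_0+a_2x+a_1x^2$, where
\[
a_0\triangleq\frac{c_1}{\sqrt{\lambda_1}},\quad
a_1\triangleq\frac{c_3}{\lambda_1^{3/2}},\quad
a_2\triangleq\frac{c_2+\frac12}{\lambda_1},
\]
and define
\[
\Psi(x)\triangleq\int_0^x\frac{2\,d\xi}{p(\xi)},\qquad
D(x)\triangleq\Psi(x)-\Psi(\rho x).
\]
The function $D$ vanishes at $0$ and at $\infty$, and $D'(x)$ has the sign
of $p(\rho x)-\rho p(x)=(1-\rho)(a_0-\rho a_1x^2)$. Hence $D(x)=\Toff$ has
at most two roots $x_-\le x_+$, and $D>\Toff$ strictly between them. This
equation is the fixed-point equation of \cite{BCDD} in the variable
$x=\sqrt{\overline d}$, and the radius selected there is
$x_-/\sqrt{\lambda_1}$.\footnote{If $4a_0a_1>a_2^2$, then $\Psi(x)$ equals
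$\frac{4}{a_3}\tan^{-1}\frac{2a_1x+a_2}{a_3}$ up to a constant, with
$a_3=\sqrt{4a_0a_1-a_2^2}$. The square root is missing from the definition
of $a_3$ in \cite{BCDD}.}

\begin{prop}\label{prop:radius}
Suppose that (\ref{eq:dwell}) holds, that the roots $x_\pm$ exist, and
that $y(t_N^{on})<x_+$ for some $N$. Then
$\limsup_{t\to\infty}\|z(t)\|\le x_-/\sqrt{\lambda_1}$.
\end{prop}
\begin{IEEEproof}
In an uncontrolled interval, (\ref{eq:chi}) and (\ref{eq:Vdot}) give
$\dot V_L\le y\,p(y)$, so $\frac{d}{dt}\Psi(y)\le1$ a.e.\ where $y>0$.
Together with Theorem~\ref{thm:on}, this yields
\begin{equation}
\Psi(y(t))\le\Psi\bigl(\rho y(t_n^{on})\bigr)+\Toff\quad
\forall t\in[t_n^{off},t_{n+1}^{off}].
\label{eq:step}
\end{equation}
Let $x\triangleq\max(x_-,y(t_N^{on}))$. Since $D(x)\ge\Toff$, induction in
(\ref{eq:step}) shows that $y(t)\le x$ for $t\ge t_N^{off}$. Thus
$\ell\triangleq\limsup_{t\to\infty}y\le x$, and taking upper limits in
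(\ref{eq:step}) gives $D(\ell)\le\Toff$. If $\ell>x_-$, then
$x_-<\ell\le y(t_N^{on})<x_+$, so that $D(\ell)>\Toff$, a contradiction.
\end{IEEEproof}

\begin{rem}
The two additional conditions in Proposition~\ref{prop:radius} are
implicit in the calculation of \cite{BCDD}. If there is no root, or if
$x_0>x_+$, then its worst-case recursion
$\Psi(x_{n+1})=\Psi(\rho x_n)+\Toff$ increases and has no finite limit, so
it provides no bound. Theorem~\ref{thm:main} still applies in those cases.
Moreover, both conditions hold automatically if $\Toff$ is sufficiently
small and the other constants are fixed. As $\Toff\to0$, the roots exist,
$x_-\to0$, and $x_+\to\infty$, whereas
$y(t_1^{on})\le\sqrt{\lambda_2}\,d$ remains bounded by
Theorem~\ref{thm:main}.
\end{rem}

\section{Conclusion}

Ultimate boundedness for the switched FES-cycling controller of
\cite{BCDD} is derived from three estimates within a single cycle: the
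error falls below a fixed level in each controlled interval, the Lyapunov
function does not increase until stimulation ends, and the growth of the
error while coasting is affine in its initial size. The argument uses the
original gain conditions and the dwell-time bounds (\ref{eq:dwell}), with
no relation imposed between $\Ton$ and $\Toff$. As in \cite{BCDD}, the
dwell-time bounds, or the cadence conditions that imply them, are
hypotheses on the solution, and a crank that stalls at a dead point is not
covered.

\end{document}
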